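# The optimal duration and cost of online certification of envy-freeness

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system can be audited for envy by showing a user the recommendations of others, while keeping the user's average utility above a fraction $1-\alpha$ of its usual level. Do, Corbett-Davies, Atif and Usunier formulated this audit as a bandit problem and gave upper bounds on its duration and cost. We give an algorithm whose bounds are never of larger order and can be smaller by polynomial factors. Under mild conditions, both bounds are optimal up to universal constants on each envy-free Bernoulli instance. We also determine the exact leading constant of the optimal duration as the error probability vanishes, for arbitrary bounded rewards, with or without envy.

## 1 Introduction

A personalized recommender system is envy-free if no user would be better served by another user's recommendations. Do et al. (2022) proposed to check this online. The auditor occasionally serves a user from one of $K$ other policies, and compares the rewards with those of the user's own policy, the baseline. The average expected reward must stay above $(1-\alpha)\mu_0$ throughout, where $\mu_0$ is the unknown utility of the baseline. The main theorem of Do et al. bounds the duration and cost of their algorithm OCEF. It has no accompanying lower bound, and we know of no later improvement.

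The constraint slows the audit in two ways. The auditor must make up for the reward lost in exploration. It must also guard against losses that did not occur but that the data cannot yet exclude. The existing bound pays for the second effect separately on every arm. We show that one payment for all arms is sufficient and necessary.

For example, let all policies have utility $1/2$, let $\epsilon$ be the envy tolerance and let $\delta$ be the error probability. The known bound and the optimal duration have orders
$$\Big(\frac K{\epsilon^2}+\frac K{\alpha\epsilon}\Big)\log\frac{K\log(1/\epsilon)}\delta\qquad\text{and}\qquad\Big(\frac K{\epsilon^2}+\frac{\sqrt K}{\alpha\epsilon}\Big)\log\frac1\delta .$$

We make three contributions. **(1)** We give an algorithm that achieves this saving, removes $K$ from the logarithms, and gains a further factor $1/\mu_0$ on envy-free instances with $\mu_0\ge\epsilon$. **(2)** We prove matching lower bounds on duration and cost. **(3)** We find the exact asymptotic duration, which is the length of a shortest sampling path under information constraints. When some policy is envied by more than $\epsilon$, this length is bounded independently of $K$.

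Sec. 2 reviews earlier work and Sec. 3 sets up the problem. Sec. 4 presents the algorithm and the results. The proofs are in the appendix.

## 2 Related work

**Conservative exploration.** Wu et al. (2016) introduced the constraint for regret minimization. Garcelon et al. (2020) tracked it with one martingale for all arms, an idea we use. OCEF uses it too, but the analysis of its duration reverts to a sum of per-arm confidence widths. Nouli et al. (2026) study best-arm identification with a fixed horizon, a fixed regret budget and a known baseline mean.

**Testing for a good arm.** With a known baseline and no constraint, the audit becomes the problem of Kaufmann et al. (2018) and Tabata et al. (2020). Both papers consider pooling evidence across arms. From Tabata et al. we borrow two ideas: discarding arms needs no union bound, and an arm should be sampled for as long as it looks good. Their high-probability bounds retain a $\log K$. Li and Cheung (2026) determine, up to polylogarithmic factors, the expected time to exhibit a good arm. None of these works restricts the rewards collected along the way.

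**Optimal pure exploration.** Our phases follow elimination methods (Even-Dar et al. 2006; Karnin et al. 2013), and our lower bounds use changes of measure (Mannor and Tsitsiklis 2004). Without constraints, exact asymptotic durations are given by an optimization over sampling proportions (Garivier and Kaufmann 2016; Degenne and Koolen 2019). Here the order of the samples also matters. Planning from a small pilot sample goes back to Kiefer and Sacks (1963).

## 3 Envy-free recommendations

### 3.1 Framework

We use the bandit formulation of Do et al. for one target user. Arm $0$ is the baseline, and the arms in $[K]=\{1,\dots,K\}$ are other users' policies. An *instance* $\nu=(\nu_0,\dots,\nu_K)$ consists of reward laws on $[0,1]$ with unknown means $\mu_k$. At step $t$, the auditor pulls an arm $k_t$ and observes only an independent reward drawn from $\nu_{k_t}$. We write
$$g_k=\mu_k-\mu_0,\qquad g_*=\max_{k\in[K]}g_k,\qquad \Delta_k=(\mu_0-\mu_k)^+,$$
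and let $k_*\in[K]$ attain $g_*$. Throughout, $\epsilon,\alpha\in(0,1]$, $\delta\in(0,\frac12)$ and $L=\log(1/\delta)$. Constants in $O$, $\Omega$ and $\Theta$ are universal, except in App. A.5.

### 3.2 Objectives and evaluation metrics

The auditor stops at a time $\tau$, the *duration*. It answers `envy`, which is correct if $g_*>0$, or `no-envy`, which is correct if $g_*\le\epsilon$. Let $C_t=\sum_{s\le t}(\mu_0-\mu_{k_s})$. The *cost* is $C_\tau$, and the conservative constraint is
$$C_t\le\alpha\mu_0t\qquad\text{for all }t\le\tau.\tag{1}$$
An algorithm is *$\delta$-valid* if, on every instance, with probability at least $1-\delta$ it stops, is correct and satisfies (1).

Let $\eta_k=\max(g_k,\epsilon-g_k)$ and $\Lambda_k=\log(K/\delta)+\log\log(e+1/\eta_k)$. Theorem 1 of Do et al. states that OCEF is $\delta$-valid and that, with probability at least $1-\delta$,
$$\tau=O\Big(\sum_{k=1}^K\frac{\Lambda_k}{\eta_k\min(\alpha\mu_0,\eta_k)}\Big),\qquad C_\tau=O\Big(\sum_{k=1}^K\frac{\Delta_k\Lambda_k}{\eta_k^2}\Big).\tag{2}$$

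## 4 Certifying envy-freeness

### 4.1 The PACE algorithm

PACE (Paired Audit with Conservative Exploration) samples in pairs. A *pair* for arm $k$ is a pull of $k$ followed by a pull of $0$. Its *difference* is the first reward minus the second.

> **Algorithm 1: PACE$(\delta,\alpha,\epsilon)$**
>
> 1. Let $A=6\log(16/\delta)$. Pull arm $0$ until its total reward reaches $A$ or it has been pulled $\lceil AK/\epsilon\rceil$ times. This warm-up takes $t_0$ steps. Call it *complete* if the total reached $A$.
> 2. Set $\hat u=2A/t_0$, $\hat v=\max(\hat u,\epsilon)$, $J=1+\lfloor\log_2(\hat v/\epsilon)\rfloor$ and $S_1=[K]$.
> 3. In phase $j=1,\dots,J$, set
> $$\rho_j=2^{J-j-1}\epsilon,\qquad \ell_j=\log\frac{128\min(j,J+1-j)^2}{\delta},\qquad b_j=\Big\lceil\frac{12\hat v\ell_j}{\rho_j^2}\Big\rceil ,$$
> and treat each $k\in S_j$ in turn as follows.
>    - (a) Draw a block of $b_j$ pairs for $k$, applying the waiting rule below before each pair. Let $\bar D$ be the average difference over all pairs for $k$ in this phase.
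>    - (b) If $\bar D>\rho_j$, record an *alarm*. If it is the $|S_j|$-th alarm of the phase, return `envy`. Otherwise go back to (a).
>    - (c) If $\bar D\le\rho_j$, put $k$ in $S_{j+1}$ when $\bar D>\epsilon-\rho_j$, and discard it otherwise.
>
>    If $S_{j+1}$ is empty at the end of the phase, return `no-envy`.

Since $\rho_J=\epsilon/2$, the algorithm stops by phase $J$. Every block either raises an alarm or ends the treatment of an arm, so phase $j$ has at most $M_j=2|S_j|b_j$ pairs. The shared alarm counter replaces a union bound over arms.

**Conservative exploration.** Let $n$ be the number of pairs drawn so far. Let $Q_i$ be minus the sum of the differences seen so far in phase $i$, and let $\sigma_i=3\sqrt{\hat uM_i\ell_i}$. During phase $j$, set
$$U=\min\Big(n,\ \frac4{\hat u}\sum_{i\le j}(Q_i+\sigma_i)^+\Big)$$
if the warm-up was complete, and $U=n$ otherwise. The *waiting rule* pulls the baseline, ignoring its rewards, until the number $t$ of elapsed steps satisfies $\alpha t\ge U+1$.

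### 4.2 Analysis

Define two reward scales and the effective gaps by
$$u=\max(\mu_0,\epsilon/K),\quad v=\max(\mu_0,\epsilon),\quad d_0=\max\big(\epsilon,\min(g_*,\mu_0)\big),\quad d_k=\max(d_0,\Delta_k).$$
Then $\epsilon\le d_k\le v$ and $u\le v\le Ku$. For $0\le k\le K$, let
$$L_k=L+\log\log_2\Big(2\min\Big(\frac v{d_k},\frac{d_k}\epsilon\Big)\Big),\qquad H_k=\frac{vL_k}{d_k^2}.$$
Finally, with $G/\mu_0=0$ when $\mu_0=0$, let
$$H=\sum_{k=1}^KH_k,\qquad G=\sum_{k=1}^K\Delta_kH_k,\qquad R=\Big(\frac1u\sum_{k=1}^KH_kL_k\Big)^{1/2},\qquad T=H+\frac1\alpha\Big(\frac G{\mu_0}+R\Big).$$

**Theorem 1 (Upper bound).** *On every instance, PACE has the following properties with probability at least $1-\delta$:*

- *it is correct and satisfies (1);*
- *its duration is $O(T)$;*
- *its cost is $O(G)$.*

*Its duration is also $O(KL/(\alpha\epsilon^2))$ on every run.*

The three terms of $T$ pay for reaching a decision, compensating for the cost, and verifying that the cost is no larger than it appears.

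**Corollary 1.** *On every instance, $T$ and $G$ are at most constant multiples of the bounds in (2). If $g_*\le0$ and $\mu_0\ge\epsilon$, they are at most $O(\mu_0)$ times those bounds. Moreover, on every instance,*
$$T=O\Big(KL\Big(\frac{\mu_0}{\epsilon^2}+\frac1{\alpha\epsilon}\Big)\Big),\qquad G=O\Big(\frac{K\mu_0L}\epsilon\Big).\tag{3}$$

In particular, the duration stays bounded as $\mu_0\to0$, whereas the bound in (2) diverges. This matters when rewards are rare events such as clicks.

### 4.3 Lower bounds

Let $H^\circ,G^\circ,R^\circ,T^\circ$ denote the quantities above with every $L_k$ replaced by $L$.

**Theorem 2 (Lower bound).** *Let $\delta\le0.01$. Consider a Bernoulli instance with $g_*\le0$, $\mu_0>0$ and $\mu_0+2\epsilon\le0.9$. With probability at least $1/2$, any $\delta$-valid algorithm has duration $\Omega(T^\circ)$ and cost $\Omega(G^\circ)$ on this instance.*

If also $\delta\le1/\log_2(2/\epsilon)$, then $L_k\le2L$. PACE then minimizes duration and cost simultaneously on each such instance, up to universal constants, even against valid algorithms designed for that instance.

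The worst case needs no such extra condition. Taking all $\Delta_k=\min(\mu_0,\epsilon)$ gives $H^\circ=KvL/\epsilon^2$ and $G^\circ=K\mu_0L/\epsilon$. So (3) is minimax optimal for all parameters allowed in Theorem 2.

As a guarantee holding with probability $1-\delta$, Theorem 1 is also tight around instances with one envied arm.

**Proposition 1.** *Let $\delta\le0.01$. Let $\nu$ be a Bernoulli instance with $g_*=0$, and let $\epsilon<g\le\min(\mu_0,0.9-\mu_0)$. Obtain $\nu^k$ from $\nu$ by raising the mean of arm $k$ to $\mu_0+g$. Suppose a $\delta$-valid algorithm returns `envy` within $t$ steps with probability at least $1-\delta$ on each of $\nu^1,\dots,\nu^K$. Then $t=\Omega(\max_kT^\circ(\nu^k))$.*

### 4.4 The exact asymptotic duration

For an instance $\kappa$ with means $\mu_k(\kappa)$ and a vector $n\in\mathbb R_+^{K+1}$, define
$$Z_\kappa(n)=\sum_{k=0}^Kn_k\big(\mu_k(\kappa)-(1-\alpha)\mu_0(\kappa)\big),\qquad I_{\nu,\kappa}(n)=\sum_{k=0}^Kn_k\,\mathrm{KL}(\nu_k,\kappa_k),$$
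with $0\cdot\infty=0$. Constraint (1) says that $Z_\nu$ stays nonnegative along the vector of pull counts.

**Definition 1.** A *schedule* of length $h$ is a coordinatewise nondecreasing map $w:[0,h]\to\mathbb R_+^{K+1}$ with $\sum_kw_k(t)=t$. It is *admissible* for $\nu$ if there is an answer $a$ such that, for every instance $\kappa$:

1. $I_{\nu,\kappa}(w(t))\ge1$ at every $t$ with $Z_\kappa(w(t))<0$;
2. $I_{\nu,\kappa}(w(h))\ge1$ if $a$ is incorrect for $\kappa$.

Let $T^*(\nu)$ be the infimum of the lengths of admissible schedules.

Condition 1 requires each alternative to be excluded by the time the schedule becomes unsafe for it.

**Theorem 3 (Exact constant).** *Fix $K,\alpha,\epsilon$ and let $\delta\to0$.*

- *(a) For every $\nu$ and $h<T^*(\nu)$, we have $\mathbb P_\nu(\tau\le hL)\to0$, uniformly over $\delta$-valid algorithms.*
- *(b) There is one family of $\delta$-valid algorithms such that $\mathbb E_\nu\tau/L\to T^*(\nu)<\infty$ on every instance with $\mu_0>0$.*

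The algorithm in (b) searches exhaustively for a plan after a pilot sample, and uses PACE as a fallback. We do not claim that it is computationally efficient.

**Proposition 2.**

- *(a) If $g_*>\epsilon$, then $T^*(\nu)\le T^*(\nu_0,\nu_{k_*})=O\big(v/d_0^2+1/(\alpha d_0)\big)$. The first inequality is an equality for Bernoulli instances.*
- *(b) For Bernoulli instances, it suffices in Definition 1 to consider schedules that pull the baseline first, then the other arms one at a time in order of decreasing mean.*

By (a), envy above $\epsilon$ can be detected with a coefficient of $\log(1/\delta)$ that is bounded independently of $K$. The coefficient in (2) is at least of order $K$. By (b), a Bernoulli schedule is specified by just $K+1$ numbers.

### 4.5 Full audit

To audit $M$ users, run PACE for each with confidence parameter $\delta/M$. By a union bound, all the resulting guarantees hold together with probability at least $1-\delta$. PACE can likewise replace OCEF in the subsampled audit of Do et al., whose correctness uses only the validity of the single-user algorithm.

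## 5 Conclusion

We determined the optimal duration and cost of a conservative audit on envy-free Bernoulli instances, and the exact asymptotic duration for general bounded rewards. Two questions remain open. For $\delta>1/\log_2(2/\epsilon)$, our instance-wise bounds can differ by an iterated logarithm. Terms of this kind are intrinsic to related problems (Farrell 1964; Aronow et al. 2026), but we have not found their exact form here. For instances with envy, we determined the optimal expected duration only as $\delta\to0$.

## References

- Aronow, P. M.; Kallus, N.; Lopatto, P. 2026. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
- Cover, T.; Thomas, J. 2006. *Elements of Information Theory*, 2nd ed. Wiley.
- Degenne, R.; Koolen, W. 2019. Pure exploration with multiple correct answers. *NeurIPS*.
- Do, V.; Corbett-Davies, S.; Atif, J.; Usunier, N. 2022. Online certification of preference-based fairness for personalized recommender systems. *AAAI*. arXiv:2104.14527.
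- Even-Dar, E.; Mannor, S.; Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- Farrell, R. 1964. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*
- Garcelon, E.; Ghavamzadeh, M.; Lazaric, A.; Pirotta, M. 2020. Improved algorithms for conservative exploration in bandits. *AAAI*.
- Garivier, A.; Kaufmann, E. 2016. Optimal best arm identification with fixed confidence. *COLT*.
- Karnin, Z.; Koren, T.; Somekh, O. 2013. Almost optimal exploration in multi-armed bandits. *ICML*.
- Kaufmann, E.; Koolen, W.; Garivier, A. 2018. Sequential test for the lowest mean: from Thompson to Murphy sampling. *NeurIPS*.
- Kiefer, J.; Sacks, J. 1963. Asymptotically optimum sequential inference and design. *Ann. Math. Statist.*
- Li, Z.; Cheung, W. C. 2026. Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620.
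- Mannor, S.; Tsitsiklis, J. 2004. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*.
- Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*
- Nouli, G.; Sentenac, F.; Schiffer, M. 2026. SHPRR: an algorithm for pure exploration under constrained regret. arXiv:2610.39837.
- Posner, E. 1975. Random coding strategies for minimum entropy. *IEEE Trans. Inf. Theory*.
- Tabata, K.; Nakamura, A.; Honda, J.; Komatsuzaki, T. 2020. A bad arm existence checking problem. *Machine Learning*. arXiv:1901.11200.
- Wu, Y.; Shariff, R.; Lattimore, T.; Szepesvári, C. 2016. Conservative bandits. *ICML*.

## A Proofs

### A.1 Useful lemmas

By convexity, a random variable $X\in[0,1]$ with mean $\mu$ satisfies, for all real $\theta$,
$$\mathbb Ee^{\theta X}\le\exp\big(\mu(e^\theta-1)\big).\tag{4}$$

**Lemma 1.** *The difference $D$ of a pair for arm $k$ satisfies, for $|\theta|\le1$,*
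$$\mathbb Ee^{\theta D}\le\exp\big((\theta+\theta^2)g_k+2\theta^2\mu_0\big).\tag{5}$$
*Let $\bar D$ be the average of $n$ independent copies of $D$. Fix $\hat v\ge\mu_0$, $x\le\hat v$ and $0<y\le\hat v$. If $g_k\le x$, then $\mathbb P(\bar D\ge x+y)\le e^{-ny^2/(12\hat v)}$. If $g_k\ge x$, the same bound holds for $\mathbb P(\bar D\le x-y)$.*

*Proof.* For (5), apply (4) to both rewards and use $e^\theta-1\le\theta+\theta^2$. For the tails, take $\theta=\pm y/(6\hat v)$. Since $\theta+\theta^2$ has the sign of $\theta$, we may replace $g_k$ by $x$ in (5). The Chernoff exponent per sample is then at most $\theta^2(x+2\mu_0)-|\theta|y\le-y^2/(12\hat v)$. ∎

**Lemma 2.** *We always have $\epsilon/K\le\hat u\le2$. With probability at least $1-\delta/8$:*

- *$u\le\hat u\le4u$ and $v\le\hat v\le4v$;*
- *$\hat u\le4\mu_0$ if the warm-up is complete, and $\mu_0\le2\epsilon/K$ otherwise.*

*Proof.* The first claim follows from $A\le t_0\le2AK/\epsilon$. The rest is immediate if $\mu_0=0$. Otherwise, let $s$ be the time at which an infinite sequence of baseline rewards first totals at least $A$. By (4) with $\theta=\pm\log2$,
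$$\mathbb P\Big(s<\frac A{2\mu_0}\Big)\le2^{-A}e^{A/2},\qquad\mathbb P\Big(s>\frac{2A}{\mu_0}\Big)\le2^Ae^{-A+1/2}.$$
Each bound is at most $e^{-A/6}=\delta/16$. Outside these events, $t_0=\min(s,\lceil AK/\epsilon\rceil)$ lies in $[A/(2u),2A/u]$, which gives the first item. A complete warm-up has $t_0=s\ge A/(2\mu_0)$. An incomplete one has $AK/\epsilon<s\le2A/\mu_0$. ∎

For $0\le k\le K$, let $j_k$ be the first $j$ with $\rho_j\le d_k/2$. Then $j_k\le j_0\le J$.

**Lemma 3.** *We always have $\hat v/4<\rho_1\le\hat v/2$, $\sum_je^{-\ell_j}\le\delta/32$ and $\sum_jb_j=O(L/\epsilon^2)$. On the event of Lemma 2, for $0\le k\le K$ and $0\le i\le J-j_k$,*
$$\sum_{j\le j_k}\frac{\ell_j}{\rho_j}=O\Big(\frac{L_k}{d_k}\Big),\qquad\sum_{j\le j_k}b_j=O(H_k),\qquad b_{j_k+i}=O(5^iH_k).$$

*Proof.* The first two claims follow from the definitions. We have $\ell_j\ge4\log4$ and $|\ell_{j+1}-\ell_j|\le\log4$, so $\ell_{j+1}/\ell_j\in[\frac45,\frac54]$. At each phase, $\ell_j/\rho_j$ therefore grows by a factor of at least $8/5$, and $\ell_j/\rho_j^2$ by a factor in $[16/5,5]$. Rounding up at most doubles $b_j$. Hence $\sum_jb_j=O(b_J)=O(L/\epsilon^2)$.

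For the remaining claims, it suffices to show $\rho_{j_k}>d_k/4$ and $\ell_{j_k}=O(L_k)$. The first holds by minimality of $j_k$, or by $\rho_1>\hat v/4\ge d_k/4$ if $j_k=1$. Since $\rho_1\le2v$ and $\rho_J=\epsilon/2$, we get
$$j_k\le4+\log_2(v/d_k),\qquad J+1-j_k\le1+\log_2(d_k/\epsilon).$$
Thus $\ell_{j_k}\le2L_k+\log2048=O(L_k)$. ∎

**Lemma 4.** *Let $\nu,\nu'$ be Bernoulli instances that agree outside a set $\mathcal K$ of arms. Suppose $(\mu_k-\mu_k')^2\le\chi\,\mu'_k(1-\mu'_k)$ for $k\in\mathcal K$. Let $F$ be an event determined at a stopping time. Suppose that on $F$ this time is finite and at most $n$ pulls have been made in $\mathcal K$ by then. If $n\chi\le L/10$ and $\mathbb P_{\nu'}(F)\le\delta\le0.01$, then $\mathbb P_\nu(F)\le0.13$.*

*Proof.* Let $Y_t$ be the likelihood ratio of $\nu$ to $\nu'$ after $t$ steps, and $n_t$ the number of pulls in $\mathcal K$. Under $\nu'$, the likelihood ratio of one such pull has second moment at most $1+\chi$. So $Y_t^2e^{-\chi n_t}$ is a nonnegative supermartingale. Cauchy–Schwarz and optional stopping give $\mathbb P_\nu(F)^2\le e^{n\chi}\mathbb P_{\nu'}(F)\le\delta^{0.9}\le0.13^2$. ∎

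### A.2 Proof of Theorem 1

The bound valid on every run follows from $t_0\le2AK/\epsilon$ and $U\le n\le2K\sum_jb_j=O(KL/\epsilon^2)$.

For the rest, condition on a warm-up satisfying Lemma 2. We may draw the pairs for each phase and arm from a separate i.i.d. sequence. Let $\bar D_{j,k,m}$ be the average over the first $m$ blocks of the sequence for $(j,k)$. For this average, the bound of Lemma 1 is at most
$$\exp(-m\ell_jy^2/\rho_j^2).\tag{6}$$
For $y=\rho_j$, the sum of (6) over $m\ge1$ is at most $2e^{-\ell_j}$. Set $S_j=\emptyset$ for phases that never start.

**Step 1: correctness.** Suppose $g_*>\epsilon$. Discarding $k_*$ requires $\bar D_{j,k_*,m}\le\epsilon-\rho_j$ for some $j,m$. This has probability at most $\sum_j2e^{-\ell_j}\le\delta/16$. Otherwise the answer is `envy`.

Suppose $g_*\le0$. Given the earlier phases, phase $j$ has at most $2|S_j|e^{-\ell_j}$ alarms in expectation. By Markov's inequality, it returns `envy` with probability at most $2e^{-\ell_j}$. The total is again at most $\delta/16$.

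If $0<g_*\le\epsilon$, both answers are correct.

**Step 2: the algorithm stops by phase $j_0$.** If $d_0=\epsilon$, then $j_0=J$. Otherwise $\epsilon<d_0\le g_*$, and $k_*$ is never discarded on the event of Step 1. Except with probability $2e^{-\ell_{j_0}}\le\delta/16$, we have $\bar D_{j_0,k_*,m}>d_0-\rho_{j_0}\ge\rho_{j_0}$ for all $m$. If arm $k_*$ is reached in phase $j_0$, it then raises alarms until the algorithm stops.

**Step 3: number of pairs and cost.** Let
$$B_k=\sum_{j\le j_0}b_j\mathbf 1\{k\in S_j\},\qquad\bar B_k=\sum_{j\le j_k}b_j=O(H_k).$$
Call $k\in[K]$ *near* if $d_k=d_0$, and *far* otherwise. A near arm has $B_k\le\bar B_k$.

A far arm has $g_k=-d_k$. In phase $j=j_k+i$, apply (6) with $y=\rho_{j_k}=2^i\rho_j$. Except with probability $e^{-4^i\ell_j}$, we have $\bar D_{j,k,1}<-d_k/2\le-\rho_j$, and then $k\notin S_{j+1}$. By Lemma 3, every arm therefore satisfies
$$\mathbb E(B_k-\bar B_k)^+=O\Big(H_k\sum_{i\ge0}5^{i+1}(\delta/128)^{4^i}\Big)=O(\delta H_k).$$

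Let $B_k'$ count the pairs for $k$, in phases up to $j_0$, beyond its first block of each phase. Each such block follows an alarm of arm $k$. So if $\Delta_k>0$,
$$\mathbb EB_k'\le\sum_{j\le j_0}\mathbb P(k\in S_j)\,2e^{-\ell_j}b_j\le\delta\,\mathbb EB_k=O(\delta H_k).$$
Apply Markov's inequality to $\sum_k(B_k-\bar B_k)^+$ and to $\sum_k\Delta_k\big((B_k-\bar B_k)^++B_k'\big)$. Except with probability $\delta/2$,
$$\sum_kB_k=O(H),\qquad\sum_k\Delta_k(B_k+B_k')=O(G).\tag{7}$$
By Step 2, the number of pairs is then at most $\sum_{j\le j_0}M_j=2\sum_kB_k=O(H)$, and the cost is $O(G)$.

**Step 4: the conservative constraint.** In a phase that starts, put $\theta=\sqrt{\ell_j/(\hat uM_j)}$. We first check that $\theta\le1$. Either $\hat u=\hat v$, or else $\hat v=\epsilon$, $J=1$ and $|S_1|=K$. In both cases $\hat u|S_j|\ge\hat v$. As $b_j\ge48\ell_j/\hat v$, it follows that $\hat uM_j\ge\ell_j$.

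Let $c_j$ be the cost accumulated so far in phase $j$, and $n'\le M_j$ the number of its pairs so far. By (5), for each $\vartheta\in\{\theta,-\theta\}$,
$$\exp\big(-\vartheta Q_j+(\vartheta+\vartheta^2)c_j-2\vartheta^2\mu_0n'\big)$$
is a nonnegative supermartingale that equals $1$ at the start of the phase. By Ville's inequality, it ever exceeds $e^{\ell_j}$ with probability at most $e^{-\ell_j}$. Note that $\ell_j/\theta+2\theta\hat uM_j=\sigma_j$. Hence, except with probability $\delta/16$, throughout all phases,
$$(1+\theta)c_j\le Q_j+\sigma_j,\qquad Q_j\le(1-\theta)c_j+\sigma_j.$$
These inequalities imply
$$c_j^+\le(Q_j+\sigma_j)^+\le c_j^++2\sigma_j.\tag{8}$$

The total cost is always at most $n\mu_0$, and a complete warm-up has $4\mu_0/\hat u\ge1$. So the cost before each pair is at most $\mu_0U$. The exploratory pull raises it to at most $\mu_0(U+1)\le\alpha\mu_0t$. Baseline pulls add no cost, so (1) holds.

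**Step 5: waiting time.** We show that $U=O(G/\mu_0+R)$ throughout. If the warm-up is incomplete, then $u=\Theta(\epsilon/K)$ and $\epsilon\le d_k\le v\le2\epsilon$. Both $H$ and $R$ are then $\Theta(KL/\epsilon)$, so $U=n=O(R)$.

If the warm-up is complete, (7) and (8) give $U=O\big((G+\sum_j\sigma_j)/u\big)$. Let $K_0$ be the number of near arms, and $f_j$ the number of far arms in $S_j$. Since $\sqrt{|S_j|}\le\sqrt{K_0}+f_j$ and $u\le v$,
$$\sigma_j=O\Big(\sqrt{uvK_0}\,\frac{\ell_j}{\rho_j}+f_j\,\frac{v\ell_j}{\rho_j}\Big).$$
By Lemma 3, the first terms sum over $j\le j_0$ to $O(\sqrt{uvK_0}\,L_0/d_0)=O(uR)$.

For the second terms, fix a far arm $k$. Its phases $j\le j_k$ contribute $O(vL_k/d_k)=O(\Delta_kH_k)$. Each later phase with $k\in S_j$ contributes $v\ell_j/\rho_j\le\rho_jb_j\le\Delta_kb_j$. By (7), the far arms contribute $O(G)$ in total. Thus $U=O(G/u+R)=O(G/\mu_0+R)$.

No waiting pull occurs after time $1+(1+\max U)/\alpha$. Also $H\ge KL/v\ge L/u$, which gives $t_0=O(H)$ and $R\ge L/u\ge\log2$. Adding the warm-up, the pairs and the waiting pulls yields $\tau=O(T)$. The failure probabilities sum to at most $\delta/8+3\delta/16+\delta/2<\delta$. ∎

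### A.3 Proof of Corollary 1

Assume $\mu_0>0$ for the comparison with (2), which is trivial otherwise. We have $\eta_k\le2$ and $R\le\sqrt{v/u}\sum_kL_k/d_k$, so we can compare arm by arm. If $g_k\le0$, then $d_k\ge\eta_k/2$. If $g_k>0$, then $d_k\ge\min(\eta_k,v)$. This leaves two cases.

- If $d_k\ge\eta_k/2$, then $L_k=O(\Lambda_k)$. Arm $k$ contributes $O(v\Lambda_k/\eta_k^2)$ to $H$, $O(v\Delta_k\Lambda_k/\eta_k^2)$ to $G$, and $O(\sqrt{v/u}\,\Lambda_k/\eta_k)$ to the bound on $R$. We conclude using $v\le1$, $\Delta_k\le\eta_k$ and $\sqrt{v/u}\le1/\mu_0$.
- Otherwise $d_k=v$, $\Delta_k=0$ and $L_k=L$. Its contributions to $H$ and to the bound on $R$ are at most $L/\mu_0\le2L/(\mu_0\eta_k)$.

When $g_*\le0$ and $\mu_0\ge\epsilon$, only the first case occurs and $u=v=\mu_0$. This gives the extra factor $\mu_0$.

For (3), use $L_k\le L+\log\log_2(2d_k/\epsilon)=O(Ld_k/\epsilon)$, together with $\Delta_kv/d_k\le\mu_0$ and $v/u\le K$. They give $H=O(KvL/\epsilon^2)$, $G=O(K\mu_0L/\epsilon)$ and $R=O(KL/\epsilon)$. ∎

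### A.4 Proofs of Theorem 2 and Proposition 1

**Step 1: exploration.** Let $m_k=vL/(900d_k^2)$. Let $F_k$ be the event that the algorithm returns `no-envy` after at most $m_k$ pulls of arm $k$. Raising $\mu_k$ to $\mu_0+2\epsilon\in[v,0.9]$ makes this answer incorrect. The mean changes by at most $3d_k$, so Lemma 4 applies with $\chi=90d_k^2/v$. It gives $\mathbb P_\nu(F_k)\le0.13$.

For weights $a_k\ge0$, Markov's inequality shows that $\sum_ka_k\mathbf 1_{F_k}\le0.9\sum_ka_k$ except with probability $0.15$. Use this with $a_k=m_k$ and with $a_k=\Delta_km_k$. With probability at least $0.69$, the run is correct, satisfies (1), makes at least $n=\lceil H^\circ/9000\rceil$ non-baseline pulls, and costs at least $G^\circ/9000$. On this event, $\tau\ge n$, and (1) gives $\tau\ge G^\circ/(9000\alpha\mu_0)$.

**Step 2: verification of the constraint.** Let $x=\min\big(\frac12,\sqrt{L/(200n\mu_0)}\big)$. Define $\nu'$ by $\mu'_0=\mu_0$ and $\mu_k'=(1-x)\mu_k$ for $k\in[K]$. Let $F$ be the event that the $n$-th non-baseline pull occurs at a time $t<nx/\alpha$.

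Under $\nu'$, each non-baseline pull costs at least $x\mu_0$. So $F$ violates (1), and $\mathbb P_{\nu'}(F)\le\delta$. Lemma 4 with $\mathcal K=[K]$ and $\chi=20x^2\mu_0$ gives $\mathbb P_\nu(F)\le0.13$. With probability at least $0.56$, the conclusions of Step 1 therefore hold together with
$$\alpha\tau\ge nx=\Omega\Big(\min\big(H^\circ,\sqrt{H^\circ L/\mu_0}\big)\Big).$$
Since $H^\circ\ge L/u$ and $\mu_0\le u$, the minimum is at least $\sqrt{H^\circ L/u}=R^\circ$. This proves Theorem 2. ∎

**Proof of Proposition 1.** Stop the algorithm at time $t$, answering `no-envy` if it has not yet answered. On $\nu$, with probability at least $1-\delta$, the stopped algorithm satisfies (1) and answers `no-envy`. It gives this answer with probability at most $\delta$ on each $\nu^k$. It violates (1) with probability at most $\delta$ on any instance.

These are the only properties used in the preceding proof, applied to $\nu$ with tolerance $g/2$. So $t=\Omega(T')$, where $T'$ is $T^\circ$ computed with $u=v=\mu_0$ and gaps $\max(g/2,\Delta_i)$. In $T^\circ(\nu^k)$, each arm $i\ne k$ has at least this gap and the same $\Delta_i$. Arm $k$ contributes nothing to $G^\circ$, and its term in $H^\circ$ is at most the corresponding term in $T'$ of an arm tied with the baseline. Hence $T^\circ(\nu^k)\le2T'$. ∎

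### A.5 Proof of Theorem 3

Constants in this subsection may depend on $K,\alpha,\epsilon$ and $\nu$.

**Part (a).** Extend each run after $\tau$ by baseline pulls, which preserves (1). Let $N(\cdot)$ be the linearly interpolated vector of pull counts. Then $W(t)=N(tL)/L$, for $t\le h$, is a random schedule of length $h$. Such schedules are $1$-Lipschitz and form a compact set in the uniform norm.

Take any schedule $w$ of length $h$ and any answer $a$. Since $h<T^*(\nu)$, there are $\kappa$ and $t$ with $I_{\nu,\kappa}(w(t))<1$ such that either $Z_\kappa(w(t))<0$, or $t=h$ and $a$ is incorrect for $\kappa$.

We may assume that every $\mathrm{KL}(\nu_k,\kappa_k)$ is finite. Indeed, replace each $\kappa_k$ by $(1-s)\kappa_k+\frac s{K+1}\sum_i\nu_i$. This makes each divergence finite and increases it by at most $-\log(1-s)$. It preserves the order of the means and, for small $s>0$, all the strict inequalities above.

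The same $\kappa$ and $t$ now work on a neighborhood $\mathcal O$ of $w$, with $I_{\nu,\kappa}\le1-2\zeta$ there for some $\zeta>0$. By compactness, finitely many such neighborhoods cover all schedules, for each answer. It suffices to show that $\mathbb P_\nu(\tau\le hL,\text{ answer }a,\ W\in\mathcal O)\to0$ for each of them.

This event is contained in an event $F$, defined as the intersection of $\{I_{\nu,\kappa}(W(t))\le1-2\zeta\}$ with $\{Z_\kappa(W(t))<0\}$ in the first case, and with $\{\tau\le hL,\text{ answer }a\}$ in the second. The first $\lceil tL\rceil$ steps determine $F$. Validity gives $\mathbb P_\kappa(F)\le\delta$, because an interpolated value of $Z_\kappa$ can be negative only if a value at an integer time is.

Let $X$ be the log-likelihood ratio of $\nu$ to $\kappa$ over these steps. Apply the strong law of large numbers to the reward sequence of each arm. The centered partial sums of its log-likelihood ratios are $o(L)$, uniformly over sample sizes up to $hL+1$. Thus $X=L\,I_{\nu,\kappa}(W(t))+o(L)$ in $\mathbb P_\nu$-probability, uniformly over algorithms. Consequently,
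$$\mathbb P_\nu(F)\le e^{(1-\zeta)L}\mathbb P_\kappa(F)+\mathbb P_\nu\big(F,\ X>(1-\zeta)L\big)\le\delta^\zeta+o(1).$$
This proves (a). Applying it to PACE, whose duration is always $O(L)$, shows that $T^*(\nu)<\infty$.

**Part (b): the algorithm.** Set
$$m=\lceil\sqrt L\rceil,\qquad r=m^{-1/4},\qquad\bar t=\lceil Km/\alpha\rceil+Km+\lceil L^2\rceil,$$
$$L'=\log(2/\delta)+(m+1)(K+1)\log(\bar t+1)=L+o(L).$$
Round each reward randomly and without bias to an adjacent multiple of $1/m$. The rounded instance $\tilde\nu$ has the same means as $\nu$. The *distance* between two instances is the largest uniform distance between corresponding distribution functions.

1. *Pilot.* Pull the baseline $\lceil Km/\alpha\rceil$ times, then each other arm $m$ times. Let $\mathcal B$ be the closed ball of radius $r$ around the empirical instance.
2. *Planning.* A plan is a sequence of at most $L^2$ arms together with an answer $a$. It is *approved* if two conditions hold for all $\nu'\in\mathcal B$ and all $\kappa$. First, each prefix whose count vector $n$ has $Z_\kappa(n)<0$ satisfies $I_{\nu',\kappa}(n)\ge L'$. Second, the full count vector satisfies this inequality if $a$ is incorrect for $\kappa$.
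3. *Execution.* Follow a shortest approved plan and return its answer. Before each pull and before answering, check that the empirical instance of all samples so far lies in $\mathcal B$.
4. *Fallback.* If no plan is approved or a check fails, run PACE$(\delta/2,\alpha,\epsilon)$ from scratch.

**Validity.** The probability that $n$ independent draws from a finitely supported law $p$ have empirical law $q$ is at most $e^{-n\mathrm{KL}(q,p)}$ (Cover and Thomas 2006, Th. 11.1.4). Up to time $\bar t$, there are at most $(\bar t+1)^{(m+1)(K+1)}$ possible tables of counts by arm and reward value. The reward sequences of different arms are independent. A union bound over tables shows that, with probability at least $1-\delta/2$, the empirical instance $\hat\nu$ and the counts $N$ satisfy $I_{\hat\nu,\tilde\nu}(N)<L'$ at every check.

Work on this event. Suppose a check is passed, and let $n$ be the count vector of the plan after its next pull. The pilot sampled every arm, so $n\le N$ and $I_{\hat\nu,\tilde\nu}(n)<L'$. Since $\hat\nu\in\mathcal B$, approval forces $Z_\nu(n)=Z_{\tilde\nu}(n)\ge0$. In the same way, an answer returned by the plan is correct.

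The pilot always satisfies (1). With probability at least $1-\delta/2$, the fallback is correct and satisfies (1) on its own clock. As $Z_\nu$ is additive, the whole algorithm is $\delta$-valid.

**A short plan.** Fix an admissible schedule $w$ with length $h$ and answer $a$, and fix $\zeta>0$. Consider the following plan, with answer $a$. It begins with $\lceil\zeta L\rceil$ baseline pulls. It then lets $t$ run through $[0,h]$ and pulls arm $k$ whenever $(1+\zeta)Lw_k(t)$ first reaches a positive integer, breaking ties arbitrarily. Each prefix extending the initial pulls has count vector
$$L\big(\zeta e_0+(1+\zeta)w(t)\big)+O(1)$$
for some $t$, where $e_0$ is the unit vector of arm $0$. For the full plan we can take $t=h$. Shorter prefixes have $Z_\kappa\ge0$ for all $\kappa$.

We claim that, for large $L$, this plan meets both approval conditions for every $\nu'$ within distance $2r$ of $\tilde\nu$. Otherwise, take counterexamples $(\nu^L,\kappa^L,t^L)$ along a sequence $L\to\infty$. Then $\nu^L\to\nu$ weakly. Passing to a subsequence, we may assume that $\kappa^L\to\kappa$ weakly, that $t^L\to t$, and that the same condition always fails. Relative entropy is jointly lower semicontinuous under weak convergence (Posner 1975), so
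$$\zeta\,\mathrm{KL}(\nu_0,\kappa_0)+(1+\zeta)I_{\nu,\kappa}(w(t))\le1.$$
Thus $I_{\nu,\kappa}(w(t))<1$. Also $\mu_0(\kappa)>0$, since $\mu_0>0$ and $\mathrm{KL}(\nu_0,\kappa_0)$ is finite. Each possible failure now contradicts admissibility.

- If the first condition fails, then $\zeta\alpha\mu_0(\kappa)+(1+\zeta)Z_\kappa(w(t))\le0$ in the limit. Hence $Z_\kappa(w(t))<0$.
- If the second fails and $a$ is `envy`, then $t=h$ and $\max_k\mu_k(\kappa)\le\mu_0(\kappa)$. So $a$ is incorrect for $\kappa$.
- If the second fails and $a$ is `no-envy`, then $t=h$ and $\max_k\mu_k(\kappa)\ge\mu_0(\kappa)+\epsilon$. Mixing a small point mass at $0$ into $\kappa_0$ makes this inequality strict and keeps $I_{\nu,\kappa}(w(h))<1$.

**Duration.** An empirical distribution function based on $n$ samples deviates by more than $y$ in the uniform norm with probability at most $2e^{-2ny^2}$ (Massart 1990). So, for all arms and all $n\ge m$, the empirical law of the first $n$ rewards is within $r/2$ of $\tilde\nu_k$, except with probability
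$$2(K+1)\sum_{n\ge m}e^{-nr^2/2}=o(L^{-2}).$$
On this event no check fails, and $\mathcal B$ lies within distance $2r$ of $\tilde\nu$. For large $L$ the short plan is then approved, so $\tau\le(\zeta+(1+\zeta)h)L+o(L)$. On every run, $\tau=O(L^2)$. Letting $\zeta\to0$ and $h\to T^*(\nu)$ gives $\limsup\mathbb E_\nu\tau/L\le T^*(\nu)$. Part (a) gives the matching lower limit. ∎

### A.6 Proof of Proposition 2

When $\nu$ is Bernoulli, data processing lets us restrict Definition 1 to Bernoulli $\kappa$. We write $\lambda$ for its vector of means. The binary relative entropy satisfies
$$\mathrm{kl}\big(p,\min(p,x)\big)\le\mathrm{kl}(p',x)\qquad\text{for }p\le p'.\tag{9}$$

**(a)** Taking $\kappa=\nu$ in Definition 1 shows that the answer must be `envy`, both for $\nu$ and for $(\nu_0,\nu_{k_*})$. If this answer is incorrect for an instance, it is incorrect for its restriction to arms $0$ and $k_*$. So a schedule admissible for these two arms is admissible for $\nu$. The order of $T^*(\nu_0,\nu_{k_*})$ is bounded by combining Theorem 1 for $K=1$ with Theorem 3(a).

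Conversely, let $\nu$ be Bernoulli, and move all non-baseline mass of an admissible schedule to $k_*$. Suppose $(\lambda_0,\lambda_*)$ violates a condition of Definition 1 for the resulting two-arm schedule. Give the baseline mean $\lambda_0$ and each arm $k\in[K]$ mean $\min(\mu_k,\lambda_*)$. By (9), this instance violates the same condition for the original schedule, a contradiction.

**(b)** Let $w$ be admissible, and let $w'$ be the sorted schedule with the same endpoint. Condition 2 is unchanged. Suppose $\lambda$ violates condition 1 for $w'$ at time $t'$. By then $w'$ has finished its baseline pulls. Choose $t$ so that $w(t)$ and $w'(t')$ have the same non-baseline mass.

Since $w'$ uses the best arms first, these masses can be matched in order of their means. This gives numbers $\pi_{ik}\ge0$, for $i,k\in[K]$, with row sums $w'_i(t')$ and column sums $w_k(t)$, that vanish unless $\mu_i\ge\mu_k$. Set $\lambda'_0=\lambda_0$ and
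$$\lambda'_k=\frac1{w_k(t)}\sum_i\pi_{ik}\min(\mu_k,\lambda_i),$$
with $\lambda_k'=\mu_k$ if $w_k(t)=0$. By convexity of $\mathrm{kl}$, (9) and $w_0(t)\le w_0'(t')$,
$$I_{\nu,\lambda'}(w(t))\le I_{\nu,\lambda}(w'(t'))<1,\qquad Z_{\lambda'}(w(t))\le Z_\lambda(w'(t'))<0.$$
This contradicts the admissibility of $w$. ∎
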